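# Competing Epidemics on Graphs – Doubly Exponential Exclusion Times and the Complexity of the Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *bi-virus* model describes two SIS epidemics competing for the nodes of two overlaid graphs. Doshi, Mallick and Eun classify its outcomes through two spectral radii, which depend implicitly on the single-virus equilibria. We determine how far this classification can be made quantitative, explicit or efficient in the worst case. We work in its original setting of connected, undirected, unweighted graphs on $N$ nodes with homogeneous rates. First, when all rates equal one, both viruses start at probability $1/4$ everywhere, and one excludes the other, the worst-case time for the loser to fall below $1/10$ is $2^{2^{\Theta(N)}}$. Second, the winner between two equally strong viruses can change $2^{\Omega(N)}$ times as their common strength grows, and the coexistence region can have $2^{\Omega(N)}$ connected components. Both counts are always $2^{O(N)}$. Third, deciding the winner for rational rates is polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits. All the lower bounds hold for graphs that differ by a single edge switch, and the first two hold with bounded degree.

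## I. Introduction and overview

Two products, opinions or disease strains often compete for the same individuals while spreading through different contacts. The bi-virus model represents this by two *Susceptible-Infected-Susceptible* (SIS) epidemics, of strengths $\tau_1$ and $\tau_2$, on graphs $A$ and $B$ with a common node set.

For a single virus the outcome is simple to predict: it survives exactly when its strength exceeds the reciprocal of the spectral radius of its graph [3]. For two viruses on the same graph, the stronger excludes the weaker [4]. For distinct graphs, Sahneh and Scoglio [5] found the thresholds at which each virus can invade the equilibrium of the other. Doshi, Mallick and Eun [1] used monotone dynamical systems to turn these local thresholds into a global *trichotomy* of extinction, exclusion and coexistence.

Three improvements would make the trichotomy as usable as the single-virus threshold. One would like a bound on the time it takes to reach the outcome, an explicit description of the regions in the $(\tau_1,\tau_2)$-plane, and an efficient exact test for the winner.

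***Status Quo.*** The results of [1] and their non-linear extension [2] are asymptotic, and their conditions involve the solutions of $N$ coupled non-linear equations. The earlier conditions of [6], [7] are explicit, but [1] shows that they leave much of the parameter space undecided. Subsequent work has bounded the coexistence equilibria [10], and has found bistability and multiple coexistence equilibria on weighted directed networks [8], [9]. We know of no earlier lower bound, in terms of $N$, for any of the three questions above.

***Our Contributions.*** We answer the three questions in the worst case, with matching upper and lower bounds, for the simple graphs and homogeneous rates of [1].

1. With unit rates and a uniform initial state, the worst-case exclusion time is $2^{2^{\Theta(N)}}$ (Theorem 4.1).
2. The largest number of changes of winner along $\tau_1=\tau_2$ is $2^{\Theta(N)}$. So is the largest number of components of the coexistence region (Theorem 4.2). Describing the regions by polynomial inequalities in $(\tau_1,\tau_2)$ can therefore require exponential total degree.
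3. Deciding the winner for rational strengths is polynomial-time equivalent to PosSLP (Theorem 4.4).

The lower bounds come from one construction, in which the SIS equilibrium of a simple graph evaluates an arithmetic circuit and the competition reads off the sign of the output. The two graphs differ by one edge switch, so every node has the same degree in both. The upper bounds combine monotonicity with known algebraic estimates.

***Structure of the paper.*** Section II recalls the models, and Section III gives the construction. Section IV states the main results and compares them with the literature. Section V discusses simulations, and Section VI concludes. Appendices A and B collect the tools, and Appendix C contains the proofs.

## II. Preliminaries

### A. Basic Notations

A *graph* is finite, connected and undirected, without weights, loops or multiple edges. We identify it with its adjacency matrix. A *pair* $(A,B)$ consists of two graphs on the same nodes. It is a *switch pair* if $B$ is obtained from $A$ by replacing two edges $pr,\ p'r'$ with $pr',\ p'r$.

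We write $\lambda(\cdot)$ for the spectral radius, $\|\cdot\|$ for the maximum norm, and $S_x=\operatorname{diag}(\mathbf 1-x)$. Inequalities between vectors are entrywise, and $x\ll y$ means that every entry is strictly smaller.

### B. The SIS Model

The single-virus model on $[0,1]^N$ is $\dot x=\beta S_xAx-\delta x$. With $\tau=\beta/\delta$, its equilibria are the solutions of

$$x_i=f\big((Ax)_i\big),\qquad f(h)=\frac{\tau h}{1+\tau h}.\tag{1}$$

**Theorem 2.1** ([3]). *If $\tau\lambda(A)\le1$, all trajectories converge to $x^*=0$. Otherwise there is a unique non-zero equilibrium $x^*$. It satisfies $0\ll x^*\ll\mathbf 1$ and attracts every non-zero initial state.*

Call $\xi\in[0,1]^N$ a *subsolution* if $\xi_i\le f((A\xi)_i)$ for all $i$. The trajectory from a subsolution is non-decreasing, so $\xi\le x^*$. In particular, $x^*$ is non-decreasing in $\tau$. By uniqueness and compactness, it is continuous for $\tau>1/\lambda(A)$.

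### C. The Bi-Virus Model

On $D=\{(x,y):x,y\ge0,\ x+y\le\mathbf 1\}$, the model is

$$\dot x=G(x,y)=\beta_1S_{x+y}Ax-\delta_1x,\qquad \dot y=H(x,y)=\beta_2S_{x+y}By-\delta_2y.\tag{2}$$

Its flow $\phi_t$ preserves the order in which $(x,y)\le_K(x',y')$ means $x\le x'$ and $y\ge y'$ [1, Proposition 3.1].

Put $\tau_j=\beta_j/\delta_j$. We consider the *supercritical* parameters, those with $\tau_1\lambda(A)>1$ and $\tau_2\lambda(B)>1$. Let $x^*$ and $y^*$ be the two single-virus equilibria, and define the invasion numbers

$$\mu_1=\tau_1\lambda(S_{y^*}A),\qquad \mu_2=\tau_2\lambda(S_{x^*}B).$$

The regions R5, R4 and R6 of [1] are, respectively, the sets of supercritical parameters

$$\mathcal W_1=\{\mu_1>1\ge\mu_2\},\qquad \mathcal W_2=\{\mu_2>1\ge\mu_1\},\qquad \mathcal C=\{\mu_1>1,\ \mu_2>1\}.$$

The set $\mathcal C$ is the *coexistence region*. Note that $x^*=y^*$ implies $\mu_1=\mu_2=1$.

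**Theorem 2.2** ([1, Theorem 4.2]). *In $\mathcal W_1$, every trajectory with $x(0)\ne0$ converges to $(x^*,0)$. In $\mathcal W_2$, every trajectory with $y(0)\ne0$ converges to $(0,y^*)$.*

## III. Arithmetic in epidemic models

### A. From Circuits to Graphs

We store a number as the difference between the infection probabilities of two nodes, and multiply such differences using the curvature of $f$. The main obstacle is that edges are undirected, so every operation disturbs its own inputs. We balance the construction so that, to leading order, this feedback rescales all numbers on a level by the same positive factor.

A *circuit* of width $w\ge4$ and depth $n\ge1$ is a sequence of maps $Q^1,\dots,Q^n:\mathbb R^w\to\mathbb R^w$ of the form

$$Q^k_c(\sigma)=\sum_{a<b}q^k_{c,ab}\,\sigma_a\sigma_b,\qquad q^k_{c,ab}\in\{-1,0,1\}.$$

Set $q^k_{c,ba}=q^k_{c,ab}$ and $q^k_{c,aa}=0$. Let $m=2w$ and $d=\binom m2$. The circuit defines a pair $(A,B)$ as follows.

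- **Register nodes.** For $0\le k\le n$, level $L_k$ consists of the $m$ nodes $(k,a,s)$, where $1\le a\le w$ and $s=\pm1$.
- **Gates.** Take $v=(k,c,s)$ with $k\ge1$, and an unordered pair of distinct nodes $i=(k-1,a,s')$, $j=(k-1,b,s'')$. Add
$$\nu(v,ij)=1-ss's''q^k_{c,ab}\in\{0,1,2\}$$
new nodes, each adjacent exactly to $v$, $i$ and $j$.
- **Inputs.** Attach one leaf to $(0,1,+)$ and another to $(0,3,+)$. Add a third node adjacent to $(0,2,+)$ and $(0,4,+)$.
- **Outputs.** Join $(n,c,+)$ to $(n,c,-)$ for each $c\ge3$. Put $p=(n,1,+)$, $p'=(n,1,-)$, $r=(n,2,+)$ and $r'=(n,2,-)$. Add the edges $pr,\ p'r'$ to $A$, and the edges $pr',\ p'r$ to $B$.

Summing over a sign gives the two balance identities

$$\sum_{j\ne i}\nu(v,ij)=m-1,\qquad \sum_{v\in L_k}\nu(v,ij)=m.\tag{3}$$

Thus each $v\in L_k$ with $k\ge1$ has $d$ gates leading to $L_{k-1}$, and shares a gate with every node of $L_{k-1}$. Hence $(A,B)$ is a switch pair with $m(n+1)+mdn+3$ nodes and maximum degree at most $3d$.

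Exchanging the labels $r$ and $r'$ shows that $(B,A)$ also comes from a circuit, namely the one with $Q^n_2$ negated.

### B. Evaluation of the Circuit by the Epidemic

Fix a compact interval $I\subset(0,\infty)$, possibly a single point. In this subsection and its proofs, implied constants depend **only on $I$**, and $w\ge w_0(I)$ is sufficiently large.

For $\tau\in I$, let $x=x^*$ be the equilibrium on $A$. Define the *signal* and the *oscillation* of level $k$ by

$$\sigma^k_a=x_{(k,a,+)}-x_{(k,a,-)},\qquad \omega_k=\max_{L_k}x-\min_{L_k}x.$$

**Proposition 3.1** (Evaluation). *There is a constant $C_1$ such that the following holds with $\varepsilon=C_1/d\le1/30$. For every circuit of width $w\ge w_0$ and every $\tau\in I$, there are $\kappa_0,\dots,\kappa_n>0$ such that:*

*(a) Every register node has $x_v\ge1/2$ and $(Ax)_v=\Theta(d)$. Also, $\omega_k\le\varepsilon^{2^k}$.*

*(b) With $\iota=(f(1),f(2),f(1),f(2),0,\dots,0)$,*
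$$\|\sigma^0/\kappa_0-\iota\|\le\varepsilon,\qquad \omega_0/\kappa_0\le f(2)+\varepsilon.$$

*(c) For $1\le k\le n$, writing $Q=Q^k(\sigma^{k-1})$,*
$$\|\sigma^k/\kappa_k-Q\|\le E_k,\qquad \omega_k/\kappa_k\le\|Q\|+E_k.$$
*Here $E_k=\varepsilon^{2^{k-1}}\omega_{k-1}^2$ for $k<n$, and $E_n=\varepsilon^{2^{n-1}}\omega_{n-1}^2+\varepsilon\|Q\|$.*

The next proposition connects the last level to the competition. Put

$$\eta=\max(|\sigma^n_1|,|\sigma^n_2|)\le2^{-2^n}.$$

**Proposition 3.2** (Readout). *Let $w\ge w_0$ and $\tau_1=\tau\in I$.*

*(a) Suppose $\sigma_2^n\neq0$. If $\sigma^n_1/\sigma^n_2\in[1/3,3]$, then $(\tau,\tau)\in\mathcal W_1$. If $\sigma^n_1/\sigma^n_2\in[-3,-1/3]$, then $(\tau,\tau)\in\mathcal W_2$.*

*(b) We have $(1-\eta)Ax^*\le Bx^*\le(1+\eta)Ax^*$. If $(\tau,\tau_2)\in\mathcal C$, then*
$$\frac{\tau}{1+\eta}<\tau_2<\frac{\tau}{1-\eta}.$$

## IV. Convergence time and complexity of the Bi-Virus model

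We begin with time. Set all four rates in (2) to one, suppose $(1,1)\in\mathcal W_1$, and start from $x(0)=y(0)=\frac14\mathbf 1$. The *exclusion time* is

$$T(A,B)=\inf\{t\ge0:\ \|y(t')\|\le1/10\text{ for all }t'\ge t\}.$$

**Theorem 4.1** (Exclusion time). *There are absolute constants $c_0,C_0,\Delta>0$ such that:*

*(i) Every pair on $N$ nodes with $(1,1)\in\mathcal W_1$ has $T(A,B)\le2^{2^{C_0N}}$.*

*(ii) For all large $N$, some switch pair with at most $N$ nodes and maximum degree at most $\Delta$ has $(1,1)\in\mathcal W_1$ and $T(A,B)\ge2^{2^{c_0N}}$.*

We next turn to the shape of the regions.

**Theorem 4.2** (Alternation and fragmentation). *Let $I\subset(0,\infty)$ be a compact interval of positive length. There are $c_I,\Delta_I>0$ such that, for all large $N$, each of the following holds for some switch pair with at most $N$ nodes and maximum degree at most $\Delta_I$.*

*(i) There are $t_1<\dots<t_J$ in $I$, with $J\ge2^{c_IN}$, such that $(t_j,t_j)\in\mathcal W_1$ for odd $j$ and $(t_j,t_j)\in\mathcal W_2$ for even $j$.*

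*(ii) The region $\mathcal C$ has at least $2^{c_IN}$ connected components.*

*Conversely, for every pair on $N$ nodes, each of $\mathcal W_1,\mathcal W_2,\mathcal C$, and its intersection with any line, has $2^{O(N)}$ connected components.*

*Sketch of the proofs (lower bounds).* A circuit that repeatedly squares a positive number gives Virus 1 a strict but doubly exponentially small advantage. A comparison argument then shows that the state barely moves before time $1/\eta$. A circuit that repeatedly squares a complex number doubles its argument at every level. As $\tau$ crosses $I$, the output winds around the origin exponentially many times, and the winner changes with every quarter turn. ∎

**Corollary 4.3** (No short explicit criterion). *For the pair in Theorem 4.2(i), suppose $\mathcal W_1$ is described by a Boolean combination of finitely many real polynomial equations and inequalities in $(\tau_1,\tau_2)$. Then the degrees of the polynomials sum to at least $(2^{c_IN}-1)/2$.*

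*Proof.* Restrict the polynomials to the diagonal and discard those that vanish identically. Each interval $[t_j,t_{j+1}]$ contains a root of a remaining polynomial, and each root lies in at most two of these intervals. ∎

The coefficients in Corollary 4.3 may depend on the graphs in any way. For example, they may involve degrees, eigenvalues or eigenvectors.

Our last result concerns algorithms. A *straight-line program* starts from the integer $1$, and each instruction adds, subtracts or multiplies two earlier values. The problem PosSLP asks whether the last value is positive. It captures polynomial-time computation with exact arithmetic and is at least as hard as comparing sums of square roots [11]. We know of no polynomial-time algorithm for it.

**Theorem 4.4** (Deciding the winner). *Given a pair and rational $\tau_1,\tau_2>0$ in binary, membership in each of $\mathcal W_1,\mathcal W_2,\mathcal C$ can be decided in polynomial time with a PosSLP oracle.*

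*Conversely, a straight-line program can be converted in polynomial time into a switch pair such that $(1,1)\in\mathcal W_1$ if its value is positive, and $(1,1)\in\mathcal W_2$ otherwise.*

The maximum degree in Theorem 4.4 is allowed to grow with the input.

***Comparison to existing literature.*** For fixed graphs, the conditions of [6], [7] discussed in [1] are linear inequalities in $(\tau_1,\tau_2)$. Corollary 4.3 shows that no refinement using polynomially many inequalities of polynomial degree can close the gap they leave. In this sense the implicit form of the criterion in [1] is unavoidable.

In the examples of [8], [9], the difficulty of prediction comes from multiple attractors. Here, at each parameter point used in Theorems 4.1(ii), 4.2(i) and the reduction of Theorem 4.4, one equilibrium attracts every state in which both viruses are present.

Etessami and Yannakakis [12] proved PosSLP-hardness for threshold questions about monotone polynomial systems, where the reduction may choose the coefficients and use one-way dependencies. Equation (1) on a simple graph allows neither. The upper bound in Theorem 4.4 rests on the analysis of Newton's method in [13].

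Our sign-balanced gates resemble the parity gadgets of Cai, Fürer and Immerman [14]. Simulating multiplication by the Taylor expansion of a curved function at very small arguments is a technique from the existential theory of the reals; see [15]. We also use a scaled Newton iteration for the sign function [16, Chapter 5].

## V. Consequences for Numerical Results

Let $z(\theta)=((1-\theta)x^*,\theta x^*)$. For the pairs in Theorem 4.1(ii), with unit rates, we prove in Appendix C that

$$z(\theta e^{\eta t})\le_K\phi_t(z(\theta))\le_Kz(\theta e^{-\eta t})\qquad\text{whenever } 0<\theta e^{\eta t}\le1,\ t\ge0.\tag{4}$$

Over any time horizon much shorter than $1/\eta$, even an exact simulation therefore shows what looks like a segment of coexistence equilibria. Yet there is no coexistence equilibrium, and Virus 2 dies out. Simulations that appear to stop at different points, such as those in [1, Section V], cannot by themselves establish multiple equilibria.

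The delay also exceeds the lifetime of the Markov chain that (2) approximates. With bounded degree and unit rates, the probability that all infected nodes recover and no transmission occurs in a given unit of time is at least $e^{-O(N)}$. The chain thus becomes virus-free in expected time $e^{O(N)}$, long before the differential equation shows its winner.

## VI. Concluding Remarks

On simple graphs with homogeneous rates, the bi-virus trichotomy has doubly exponential worst-case exclusion time, regions with exponentially many components, and a decision problem equivalent to PosSLP.

These are worst-case statements, and we have not optimized the constants. The examples are close to a tie: by Proposition 3.2(b), their coexistence region over $I$ lies in a doubly exponentially thin strip around the diagonal. Our results therefore do not preclude fast convergence or good approximate criteria away from the thresholds.

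## Appendix A. Results from Real Algebra and Complexity Theory

**Theorem A.1** (quadratic case of [18, Theorem 1]). *Let a compact set in $\mathbb R^k$, $k\ge2$, be defined by $O(k)$ polynomial equations and weak inequalities. Suppose that these polynomials, and a further polynomial $g$, have degree at most two and integer coefficients of absolute value at most $M$, where $M\ge2$. Then the minimum of $g$ on any connected component is either zero or at least $M^{-2^{O(k)}}$ in absolute value.*

**Corollary A.2.** *If $\tau_1,\tau_2$ are supercritical rationals with at most $b$ bits, then each $\mu_j$ satisfies either $\mu_j=1$ or $|\mu_j-1|\ge2^{-b2^{O(N)}}$.*

*Proof.* Consider the set of $(x,v,\mu)$ with
$$0\le x\le\mathbf 1,\quad \tau_1S_xAx=x,\quad v\ge0,\quad \mathbf 1^Tv=1,\quad \tau_2S_xBv=\mu v.$$
By Theorem 2.1 and Perron–Frobenius, it has two points, one of which has $\mu=\mu_2$. Clear denominators and take $g=\mu-1$. The case of $\mu_1$ is symmetric. ∎

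**Theorem A.3** (consequence of [19]). *Given $s$ real polynomials of degree at most three in $k$ variables, the sets on which they have prescribed signs in $\{-,0,+\}$ have at most $5^{s+k}$ connected components in total.*

**Theorem A.4** ([13, Proposition 2.1 and Appendix C]). *Let $s=P(s)$ be a polynomial system with non-negative rational coefficients that sum to at most one in each equation. Suppose its least non-negative solution $s^*$ satisfies $0\ll s^*\ll\mathbf 1$. Then $s^*$ can be approximated within $2^{-2^j}$ by a number of exact arithmetic operations polynomial in $j$ and the encoding length of $P$.*

**Theorem A.5** ([11]). *A decision problem solvable in polynomial time with unit-cost exact rational arithmetic and comparisons is solvable in polynomial time with a PosSLP oracle.*

## Appendix B. Results on Cooperative Systems and Symmetric Graphs

We use two standard properties of cooperative systems [20, Chapter 3], applied to $F=(G,H)$ on the convex set $D$.

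- If $F(z)\ge_K0$, then $F(\phi_t(z))\ge_K0$ for all $t\ge0$.
- If a curve $\gamma(t)$ in $D$ satisfies $\dot\gamma\ge_KF(\gamma)$, then $\gamma(t)\ge_K\phi_t(\gamma(0))$. The same holds with both inequalities reversed.

For a positive diagonal matrix $S$, symmetry of $B$ shows that $\tau\lambda(SB)\le1$ exactly when $S^{-1}-\tau B$ is positive semidefinite. Strict inequality corresponds to positive definiteness. If $x\gg0$ and $\tau SAx=x$, expanding the squares gives

$$z^T(S^{-1}-\tau A)z=\tau\sum_{\text{edges }ij\text{ of }A}x_ix_j\Big(\frac{z_i}{x_i}-\frac{z_j}{x_j}\Big)^2.\tag{5}$$

The next lemma adapts an argument of Bai and Li [17] for competition with symmetric dispersal. We include it as a tool and do not claim it as new.

**Lemma B.1.** *Suppose the parameters are supercritical, $\mu_2\le1$ and $x^*\ne y^*$. Then $\mu_1>1$, and (2) has no equilibrium with both $x\ne0$ and $y\ne0$.*

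*Proof.* Every equilibrium has $x+y\ll\mathbf 1$, and by connectivity each of $x,y$ is zero or strictly positive. If the lemma fails, there is therefore an equilibrium $(x,y)$ with $y\gg0$ such that either $x\gg0$, or $x=0$ and $\mu_1\le1$.

Put $V=S_{x^*}^{-1}-S_{x+y}^{-1}$ and $e=x^*-x$. Since $x$ is a subsolution, $e\ge0$. Since $\mu_2\le1$,
$$y^TVy=y^T(S_{x^*}^{-1}-\tau_2B)y\ge0.$$

If $x=0$, then $e^TVe=x^{*T}(\tau_1A-S_{y^*}^{-1})x^*\le0$. If $x\gg0$, symmetry of $A$ gives $x^TVx^*=0$, and two applications of (5) give
$$e^TVe=\tau_1\sum_{\text{edges }ij\text{ of }A}(x_ix_j^*-x_jx_i^*)^2\Big(\frac1{x_i^*x_j^*}-\frac1{x_ix_j}\Big)\le0.$$

In both cases $\sum_iV_{ii}(e_i-y_i)(e_i+y_i)\le0$. But $V_{ii}$ has the sign of $e_i-y_i$, so $e=y$ and $V=0$. By (5), $x$ is then a multiple of $x^*$, and hence so is $y$. The equilibrium equation for $y$ now gives $\tau_2S_{x^*}Bx^*=x^*$. Thus $x^*=y^*$, a contradiction. ∎

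## Appendix C. Proofs of the Main Results

### Proof of Proposition 3.1

Throughout, "const" denotes a quantity that is the same for all nodes of the level under consideration.

*Step 1: a priori bounds.* Assign $1/2$ to register nodes, $f(3/2)$ to gates and $0$ to inputs. For large $d$ we have $f(d\,f(3/2))\ge1/2$, so this is a subsolution. Hence $\tau\lambda(A)>1$, and every register node satisfies
$$x_v\ge\tfrac12,\qquad h_v:=(Ax)_v=\Theta(d),\qquad 1-x_v=\Theta(1/d).$$

Let $\bar x_k$ be the mean of $x$ on $L_k$, and put $u_v=x_v-\bar x_k$ for $v\in L_k$. Then $|u_v|\le\omega_k$ and $\sum_{L_k}u_v=0$.

By (1), $h_v=\psi(x_v)$, where $\psi(t)=t/(\tau(1-t))$. On the interval spanned by the register values, $\psi'=\Theta(d^2)$ and $\psi''=O(d^3)$. Therefore the oscillation of $h$ on $L_k$ is $\Theta(d^2\omega_k)$, and

$$h_v=\text{const}+\alpha_ku_v+O(d^3\omega_k^2),\qquad \alpha_k=\psi'(\bar x_k)=\Theta(d^2).\tag{6}$$

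*Step 2: contributions of the gates.* A gate joining $v\in L_k$ to $i,j\in L_{k-1}$ has value $f(\chi_k+u_v+u_i+u_j)$, where $\chi_k=\bar x_k+2\bar x_{k-1}$. All the expansions below take place in $[3/2,3]$. There the first three derivatives of $f$ are bounded and $-f''=\Theta(1)$.

Fix $v=(k,c,s)$ with $k\ge1$, and write $Q=Q^k(\sigma^{k-1})$. By (3) and the definition of $\nu$,

$$\sum_{ij}\nu(v,ij)(u_i+u_j)=0,\qquad \sum_{ij}\nu(v,ij)(u_i+u_j)^2=\sum_{ij}(u_i+u_j)^2-2sQ_c.$$

The second identity uses
$$\sum_{s',s''}s's''\big(u_{(k-1,a,s')}+u_{(k-1,b,s'')}\big)^2=2\sigma^{k-1}_a\sigma^{k-1}_b.$$

Expand $f$ to second order about $\chi_k+u_v$, apply these identities, and then expand in $u_v$. The gates leading from $v$ to $L_{k-1}$ contribute to $h_v$ the amount

$$\text{const}+d\,f'(\chi_k)u_v+s|f''(\chi_k)|Q_c+O\big(d(\omega_k^2+\omega_k\omega_{k-1}^2+\omega_{k-1}^3)\big).\tag{7}$$

Now let $v\in L_k$ with $k<n$. The gates leading from $v$ to $L_{k+1}$ contribute
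$$\sum_{v'\in L_{k+1}}\ \sum_{j\in L_k\setminus\{v\}}\nu(v',vj)\,f(\chi_{k+1}+u_{v'}+u_v+u_j).$$
Expand to first order about $\chi_{k+1}+u_{v'}$. By the first identity in (3), the zeroth-order term does not depend on $v$. In the linear term, replace $f'(\chi_{k+1}+u_{v'})$ by $f'(\chi_{k+1})$. Then use the second identity in (3) and $\sum_{j\ne v}(u_v+u_j)=(m-2)u_v$. The contribution becomes

$$\text{const}+m(m-2)f'(\chi_{k+1})u_v+O\big(d\,\omega_k(\omega_k+\omega_{k+1})\big).\tag{8}$$

Two kinds of neighbors remain. Each node of $L_n$ has exactly one neighbor in $L_n$, which contributes $\text{const}+O(\omega_n)$. The inputs contribute $\iota_a+O(1/d)$ at $(0,a,+)$ and nothing at $(0,a,-)$.

*Step 3: decay of the oscillations.* We have $\|Q\|\le d\,\omega_{k-1}^2$, and every $\omega_k$ is at most one. Taking oscillations of $h$ and using (7) and (8) gives
$$d^2\omega_0=O(d\omega_0+1),\qquad d^2\omega_k=O(d\omega_k+d\omega_{k-1}^2)\quad(k\ge1).$$
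For large $d$ the first term on each right-hand side can be absorbed. Hence

$$\omega_0=O(d^{-2}),\qquad \omega_k=O(\omega_{k-1}^2/d),\qquad \omega_k\le\omega_0^{2^k}.\tag{9}$$

This proves (a).

*Step 4: the signals.* Let $k\ge1$. By (9), all the error terms in (6)–(8) are $O(d\omega_{k-1}^3)$. Equate (6) with the sum of the contributions, and collect the terms in $u_v$. For $k<n$ this gives

$$\gamma_ku_v=\text{const}+s|f''(\chi_k)|Q_c+O(d\omega_{k-1}^3),\qquad \gamma_k=\alpha_k-O(d)=\Theta(d^2),$$

where $\gamma_k$ does not depend on $v$. For $k=n$ there is an additional error $O(\omega_n)$. Taking oscillations in that equation shows that $\omega_n=O\big(d^{-2}(\|Q\|+d\omega_{n-1}^3)\big)$.

Set $\kappa_k=2|f''(\chi_k)|/\gamma_k$. Then
$$u_{(k,c,s)}/\kappa_k=\text{const}+\tfrac s2Q_c+O(d\omega_{k-1}^3),$$
with an additional error $O(d^{-2}\|Q\|)$ when $k=n$. For any constant $C\ge1$, (9) gives $Cd\omega_{k-1}\le(Cd\omega_0)^{2^{k-1}}$, and $Cd\omega_0=O(1/d)$. This proves (c) for a suitable $C_1$.

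Finally, for $k=0$, equations (6), (8) and (9) give
$$\alpha_0u_{(0,a,s)}=\text{const}+\tfrac{1+s}2\iota_a+O(1/d).$$
Taking $\kappa_0=1/\alpha_0$ proves (b). ∎

### Proof of Proposition 3.2

Write $\sigma=\sigma^n$. Proposition 3.1 applies to both $A$ and $B$, so $(\tau,\tau)$ is supercritical. For every vector $z$,

$$z^T(A-B)z=2(z_p-z_{p'})(z_r-z_{r'}).\tag{10}$$

Moreover, $(A-B)x$ is supported on $p,p',r,r'$ and has norm $\eta$.

*(a), positive ratio.* We prove the assertion for the larger range $\varrho=\sigma_1/\sigma_2\in[1/4,4]$. Let $z\ne0$, write $z_i=x_i\varphi_i$, and put
$$\mathcal E=\sum_{\text{edges }ij\text{ of }A}x_ix_j(\varphi_i-\varphi_j)^2,\qquad X=z_p-z_{p'},\qquad Y=z_r-z_{r'}.$$
By (5) and (10),
$$\tau^{-1}z^T(S_x^{-1}-\tau B)z=\mathcal E+2XY.$$

Let $\bar\varphi$ be the mean of $\varphi$ on $L_{n-1}$. For $v\in L_n$, the first identity in (3) gives
$$\varphi_v-\bar\varphi=\frac1d\sum_g\Big[(\varphi_v-\varphi_g)+\tfrac12(\varphi_g-\varphi_i)+\tfrac12(\varphi_g-\varphi_j)\Big].$$
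Here $g$ runs over the $d$ gates of $v$, and $i,j$ are the other neighbors of $g$. The edges that appear are distinct, and the entries of $x$ at their ends are bounded below. By Cauchy–Schwarz, $(\varphi_v-\bar\varphi)^2=O(\mathcal E/d)$.

It follows that $X=\sigma_1\bar\varphi+O(\sqrt{\mathcal E/d})$ and $Y=\sigma_2\bar\varphi+O(\sqrt{\mathcal E/d})$. The main terms cancel in $X-\varrho Y$, so
$$4\varrho XY\ge-(X-\varrho Y)^2\ge-O(\mathcal E/d).$$
Thus $\mathcal E+2XY\ge\mathcal E/2$ for large $d$. If $\mathcal E=0$, then $\varphi$ is a non-zero constant and $XY=\sigma_1\sigma_2\bar\varphi^2>0$.

So $S_x^{-1}-\tau B$ is positive definite, and $\mu_2<1$. In particular $x^*\ne y^*$, and Lemma B.1 gives $(\tau,\tau)\in\mathcal W_1$.

*(a), negative ratio.* Let $y=y^*$, and let $e$ be the largest value of $|x_v-y_v|$ at a register node. Every other node has at most three neighbors, all of them register nodes and the same in both graphs. Hence $\|x-y\|=O(e)$.

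At a register node, both $(Ax)_v$ and $(By)_v$ are $\Theta(d)$, and $f'=O(d^{-2})$ between them. Equation (1) therefore gives $e=O(d^{-2}(\eta+de))$, so $e=O(\eta/d^2)$.

The output ratio of the circuit defining $(B,A)$ is $(y_p-y_{p'})/(y_{r'}-y_r)$. If $\sigma_1/\sigma_2\in[-3,-1/3]$, this ratio lies in $[1/4,4]$ for large $d$. The previous case, applied to $(B,A)$, gives $(\tau,\tau)\in\mathcal W_2$.

*(b)* The first assertion holds because $(Ax)_v\ge1$ at register nodes.

If $\tau_2\le\tau/(1+\eta)$, then $\tau_2S_xBx\le x$, so $\mu_2\le1$. If $\tau_2\ge\tau/(1-\eta)$, then $x$ is a subsolution for Virus 2. Hence $y^*\ge x$ and $\mu_1\le\tau\lambda(S_xA)=1$. In neither case is $(\tau,\tau_2)\in\mathcal C$. ∎

### Proof of Theorem 4.1

*Lower bound.* Take $I=\{1\}$ and $w=w_0$. At every level use the *squaring map*
$$Q_1=Q_2=Q_3=\sigma_1\sigma_3,\qquad Q_c=0\quad(c>3).$$

We claim that $\sigma^k_1,\sigma^k_3>0$ and $\omega_k\le2\min(\sigma^k_1,\sigma^k_3)$. For $k=0$ this follows from Proposition 3.1(b), since $f(1)=1/2$ and $f(2)=2/3$.

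Suppose it holds at level $k-1$, and put $\pi_k=\kappa_k\sigma^{k-1}_1\sigma^{k-1}_3>0$. Proposition 3.1(c) gives, for $k<n$,

$$\|\sigma^k/\pi_k-(1,1,1,0,\dots,0)\|\le4\varepsilon^{2^{k-1}},\qquad \omega_k/\pi_k\le1+4\varepsilon^{2^{k-1}}.\tag{11}$$

For $k=n$ the same holds with $5\varepsilon$ in place of $4\varepsilon^{2^{k-1}}$. This proves the claim, and Proposition 3.2(a) gives $(1,1)\in\mathcal W_1$.

On the segment $z(\theta)=((1-\theta)x^*,\theta x^*)$ we have $G=0$. By Proposition 3.2(b), also $-\eta\theta x^*\le H\le\eta\theta x^*$. Thus the curve $z(\theta e^{-\eta t})$ has velocity $\ge_KF$, and the curve $z(\theta e^{\eta t})$ has velocity $\le_KF$. The comparison principle gives (4).

Every node is a register node or is adjacent to one, so $x^*\ge\frac13\mathbf 1$. Hence $(\frac14\mathbf 1,\frac14\mathbf 1)\le_Kz(1/4)$. At each register node it follows that
$$y_v(t)\ge\tfrac14e^{-\eta t}x_v^*\ge\tfrac18e^{-\eta t}>\tfrac1{10}\qquad\text{for }t\le\frac1{5\eta}.$$
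So $T(A,B)\ge2^{2^n}/5$. Since $w$ is fixed, the degree is bounded and we may take $n=\Theta(N)$.

*Upper bound.* Let $(1,1)\in\mathcal W_1$. Then $N\ge3$, so every node lies on a three-node path in $B$. The vector equal to $(1/4,1/3,1/4)$ on that path and zero elsewhere is a subsolution. Together with (1), this gives
$$\tfrac14\le y_i^*\le1-\tfrac1N.$$

Let $u\gg0$ be the Perron vector of $S_{y^*}A$ with $\mathbf 1^Tu=1$. By Corollary A.2 there is an integer $M$ with
$$10\le M\le2^{2^{O(N)}},\qquad N/M\le1-1/\mu_1.$$
The point $z_0=(u/M,y^*)$ lies in $D$ and satisfies $z_0\le_K(\frac14\mathbf 1,\frac14\mathbf 1)$. Moreover,
$$G_i(z_0)=\frac{u_i}M\Big[\mu_1\Big(1-\frac{u_i}{M(1-y_i^*)}\Big)-1\Big]\ge0,\qquad H_i(z_0)=-\frac{u_i}M(By^*)_i\le0.$$
The trajectory from $z_0$ therefore has $G\ge0$ and $H\le0$ at all times. As long as $\mathbf 1^Ty\ge1/10$, it lies in the compact set
$$\mathcal Z=\{(x,y)\in D:\ G\ge0,\ H\le0,\ M\,\mathbf 1^Tx\ge1,\ 10\cdot\mathbf 1^Ty\ge1\}.$$

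Since $\mu_1>1$, we have $x^*\neq y^*$. By Lemma B.1, $\mathcal Z$ contains no equilibrium, so $g=\mathbf 1^T(G-H)$ is positive on $\mathcal Z$. Theorem A.1 gives $g\ge2^{-2^{O(N)}}$ there.

Now $g$ is the time derivative of $\mathbf 1^T(x-y)\in[-N,N]$. Hence, within time $2^{2^{O(N)}}$, the trajectory from $z_0$ reaches $\mathbf 1^Ty<1/10$, and this inequality then persists. By monotonicity, the trajectory from $(\frac14\mathbf 1,\frac14\mathbf 1)$ has a $y$-component that is no larger. ∎

### Proof of Theorem 4.2

*(i)* Define the complex numbers
$$\zeta_k=\sigma^k_1+\mathrm i\sigma^k_2,\qquad \zeta_k'=\sigma^k_3+\mathrm i\sigma^k_4,\qquad \Pi_k=\zeta_k\zeta'_k.$$
At every level use the map that outputs two copies of this product:
$$Q_1=Q_3=\sigma_1\sigma_3-\sigma_2\sigma_4,\qquad Q_2=Q_4=\sigma_1\sigma_4+\sigma_2\sigma_3,\qquad Q_c=0\quad(c>4).$$
Fix $w$ sufficiently large in terms of $I$.

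We claim that $\zeta_k,\zeta_k'\ne0$ and $\omega_k\le2\min(|\zeta_k|,|\zeta'_k|)$. For $k=0$ this follows from Proposition 3.1(b). If it holds at level $k-1$, then $E_k\le5\varepsilon|\Pi_{k-1}|$, so

$$\zeta_k,\ \zeta_k'=\kappa_k\Pi_{k-1}(1+O(\varepsilon)),\qquad \omega_k\le\kappa_k|\Pi_{k-1}|(1+5\varepsilon).\tag{12}$$

This proves the claim.

The functions $\zeta_k,\zeta'_k,\Pi_k$ are thus continuous and non-zero on $I$. Let $\vartheta_k$ be the net change over $I$ of a continuous argument of $\Pi_k$. Let $\vartheta$ be the net change of
$$\arctan\frac{f(2)}{f(1)}=\arctan\frac{2+2\tau}{1+2\tau}.$$
This function is strictly decreasing, so $\vartheta\ne0$.

Proposition 3.1(b) gives $\vartheta_0=2\vartheta+O(\varepsilon)$. By (12), the principal argument of $\Pi_k/\Pi_{k-1}^2$ is $O(\varepsilon)$ throughout $I$, so $\vartheta_k=2\vartheta_{k-1}+O(\varepsilon)$. Consequently,
$$|\vartheta_{n-1}|=2^{n-1}|2\vartheta+O(\varepsilon)|\ge2^{n-1}|\vartheta|.$$

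The argument of $\zeta_n$ changes by $\vartheta_{n-1}+O(\varepsilon)$. It therefore passes, in order, through $\Omega(2^n)$ consecutive odd multiples of $\pi/4$. At these values of $\tau$, the ratio $\sigma^n_1/\sigma^n_2$ alternates between $1$ and $-1$. Proposition 3.2(a), with $n=\Theta(N)$, proves (i).

*(ii)* Change only the last map, taking $Q^n_1=Q^n_2=\sigma_1\sigma_3-\sigma_2\sigma_4$ and all other coordinates zero. The estimates up to level $n-1$ hold for this circuit as well.

Exchanging $p$ with $r$ and $p'$ with $r'$, together with their gates, is an automorphism of $A$. By uniqueness of $x^*$, we have $\sigma^n_1=\sigma^n_2$ exactly. Proposition 3.1(c) gives
$$\sigma^n_1/\kappa_n=\operatorname{Re}\Pi_{n-1}+O(\varepsilon|\Pi_{n-1}|),$$
so $\sigma^n_1$ changes sign $\Omega(2^n)$ times on $I$. Hence there are $\Omega(2^n)$ points $t_1<t_1'<t_2<t_2'<\cdots$ with $\eta(t_j)>0$ and $\eta(t_j')=0$. By Proposition 3.2(b), none of the lines $\tau_1=t_j'$ meets $\mathcal C$.

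It remains to show that each line $\tau_1=t_j$ meets $\mathcal C$. Take $\tau_2=1/\lambda(S_{x^*}B)$, which is supercritical and gives $\mu_2=1$. If $x^*=y^*$, then $t_jAx^*=\tau_2Bx^*$. The row of any gate forces $\tau_2=t_j$, and then $\eta(t_j)=0$, a contradiction.

So $\mu_1>1$ by Lemma B.1. Increasing $\tau_2$ slightly gives a point of $\mathcal C$. The points obtained for different $j$ are separated by the lines $\tau_1=t'_j$, and thus lie in different components.

*Upper bound.* In the $4N+4$ variables $(\tau_1,\tau_2,\mu_1,\mu_2,x,y,u,v)$, impose $\tau_1,\tau_2>0$, $\ 0\ll x,y\ll\mathbf 1$, $\ u,v\gg0$, and
$$\tau_1S_xAx=x,\qquad \tau_2S_yBy=y,\qquad \tau_1S_yAu=\mu_1u,\qquad \tau_2S_xBv=\mu_2v.$$
Also prescribe the signs of $\mu_1-1$ and $\mu_2-1$, and add the equation of a line if desired. These are sign conditions on $O(N)$ polynomials of degree at most three.

By Theorem 2.1 and Perron–Frobenius, each set in the theorem is the projection of a union of at most two such sets. Projection does not increase the number of components, so Theorem A.3 gives the bound. ∎

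### Proof of Theorem 4.4

*Upper bound.* Supercriticality is decided in polynomial time by testing rational symmetric matrices for positive semidefiniteness. Suppose that it holds.

By (1) and Theorem 2.1, $s^*=\mathbf 1-x^*$ is the least non-negative solution of
$$s_i=\frac{1+\tau_1s_i(As)_i}{1+\tau_1(A\mathbf 1)_i}.$$
This system satisfies the assumptions of Theorem A.4, and $s^*_i\ge1/(1+\tau_1N)$.

By Corollary A.2, either $\mu_2\le1$ or $\mu_2\ge1+\gamma$, where $\gamma=2^{-2^j}$ and $j$ is polynomial in the input length. With polynomially many exact operations, compute $\gamma$ and an approximation $\tilde s$ of $s^*$ with entrywise relative error at most $\gamma/10$. Then $\tau_2\lambda(\operatorname{diag}(\tilde s)B)$ approximates $\mu_2$ with relative error at most $\gamma/10$. Hence $\mu_2\le1$ exactly when
$$(1+\gamma/2)\operatorname{diag}(\tilde s)^{-1}-\tau_2B$$
is positive definite. Gaussian elimination decides this. Treat $\mu_1$ in the same way, and apply Theorem A.5.

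*Lower bound, Step 1: normalizing the output.* Let the given program compute $Z$. The integer $2Z-1$ is non-zero, and is positive exactly when $Z$ is. Choose $J$, linear in the length of the program, with $|2Z-1|\le2^{2^J}$.

Start from $(P,R)=(2Z-1,1)$. For $j=J,J-1,\dots,1$, put $U=2^{2^j}$ and replace
$$(P,R)\quad\text{by}\quad\big(P^2+UR^2,\ 2\sqrt U\,PR\big).$$
The ratio $z=P/R$ becomes $(z^2+U)/(2\sqrt U z)$. This preserves its sign and maps $1\le|z|\le U$ into $1\le|z|\le\sqrt U$.

The constants $U$ and $\sqrt U$ are obtained by repeated squaring. We thus have a program of length $\ell$, linear in the original length, with values $g_0=1,g_1,\dots,g_\ell$. These include non-zero integers $P,R$ such that
$$P/R\in[1,2]\ \text{ if }Z>0,\qquad P/R\in[-2,-1]\ \text{ otherwise}.$$
All the values have absolute value at most $M=2^{2^\ell}$.

*Step 2: the circuit.* Take $I=\{1\}$, $w=\max(w_0,3\ell+3)$, $n_0=2\ell+4$ and $n=n_0+\ell+1$. The first $n_0$ maps are the squaring maps from the proof of Theorem 4.1.

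Reserve coordinates $3a+1,\ 3a+2,\ 3a+3$ for three copies of $g_a$. For $1\le t\le\ell$, the map $Q^{n_0+t}$ has the following coordinates.

- Each copy of $g_a$ with $a<t$ receives $\sigma_{3a+1}\sigma_3$.
- Each copy of $g_t$ receives $\sigma_{3a+1}\sigma_{3b+2}$ if $g_t=g_ag_b$, and $(\sigma_{3a+1}\pm\sigma_{3b+2})\sigma_3$ if $g_t=g_a\pm g_b$.
- All other coordinates are zero.

The last map has $Q_1^n=\sigma_{3a+1}\sigma_3$ and $Q_2^n=\sigma_{3b+1}\sigma_3$, where $g_a=P$ and $g_b=R$. Its other coordinates are zero.

The indices in each expression are distinct modulo three, so these maps form a circuit. Its pair has $O(\ell^4)$ nodes and can be constructed in polynomial time.

Put $Y^0=(1,1,1,0,\dots,0)$ and $Y^t=Q^{n_0+t}(Y^{t-1})$. Then $\|Y^t\|\le M$ and $Y^{\ell+1}=(P,R,0,\dots,0)$.

*Step 3: the errors.* Put $\varepsilon_t=4(10M^2)^t\varepsilon^{2^{n_0-1}}$. Since $\varepsilon\le1/2$ and
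$$\log_2\big(4(10M^2)^{\ell+1}\big)\le2^{2\ell+2}+2\le2^{n_0-1}-1,$$
we have $\varepsilon_t\le\varepsilon$ for all $t\le\ell+1$.

Let $\rho_0=\pi_{n_0}$, as in (11), and $\rho_t=\kappa_{n_0+t}\rho_{t-1}^2$. We claim that, for $0\le t\le\ell$,
$$\|\sigma^{n_0+t}/\rho_t-Y^t\|\le\varepsilon_t,\qquad \omega_{n_0+t}/\rho_t\le2M.$$

For $t=0$ this follows from (11). Suppose it holds at $t-1$, and put $k=n_0+t$. Each coordinate of $Q^k$ has at most two monomials, so
$$\|Q^k(\sigma^{k-1})/\rho_{t-1}^2-Y^t\|\le6M\varepsilon_{t-1},\qquad E_k/\rho_{t-1}^2\le4M^2\varepsilon_0.$$
These bounds sum to at most $\varepsilon_t$, and Proposition 3.1(c) gives both parts of the claim.

At the last level the same calculation has an additional error of at most $\varepsilon(|P|+1)$, from the extra term in $E_n$. Therefore
$$\|\sigma^n/\rho_{\ell+1}-(P,R,0,\dots,0)\|\le3\varepsilon|P|\le6\varepsilon|R|.$$
Since $\varepsilon\le1/30$, the ratio $\sigma^n_1/\sigma^n_2$ has the sign of $P/R$ and absolute value in $[1/3,3]$. By Proposition 3.2(a), $(1,1)\in\mathcal W_1$ if $Z>0$, and $(1,1)\in\mathcal W_2$ otherwise. ∎
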